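# Minimax Own-Cost Regret for Correctly Specified Linear Treatment Rules Under a Flexible Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pellatt (2022) compares an estimated treatment rule with the best rule that costs no more than the estimated one. For a Gibbs posterior over linear rules, he bounds this *own-cost regret* by $O(n^{-1/2}\log n)$. This paper determines how far that bound can be lowered in a regular model. The model has a fixed number $d\ge2$ of covariates with density bounded above and below on a cube, expected costs bounded away from zero, linear rules that are optimal at every price, and a benefit-cost ratio with bounded density. Suppose the rule's cost may differ from a binding interior budget by $\tau$, where $\tau$ lies between a large multiple of $n^{-1/3}$ and a small constant. We show that the minimax own-cost regret, at a fixed confidence level, is of exact order
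$$n^{-2/3}\,[\log(n^{1/3}\tau)]^{-1/3}.$$
The power of the logarithm is negative, so a flexible budget improves on the familiar rate $n^{-2/3}$. The rate is attained by a modified Gibbs posterior that selects its own price. Without a uniform bound on the density of the ratio, no estimator that meets the tolerance improves on $n^{-1/2}$.

## 1 Introduction

This paper studies the limits of budget efficiency for estimated treatment rules. Pellatt (2022) attaches a price $u$ to expenditure and forms a Gibbs posterior from empirical welfare net of priced cost. His Theorem 4.3(b) shows that the resulting rule is within $O(n^{-1/2}\log n)$ of the best linear rule whose population cost is no greater than its own. The price may be selected from a finite grid, which adds a term logarithmic in the size of the grid.

The benchmark in this guarantee moves with the estimator, so the usual lower bounds do not apply to it. For example, suppose that treatment helps everyone and that the benefit-cost ratio decreases in a single covariate. Every rule that treats those below a cutoff is then optimal for its own cost, however poorly the cutoff is estimated. With more covariates, an estimator can still search for the spending level at which the sample happens to be most informative.

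We ask what this freedom is worth. Some restriction is needed, since treating nobody has no own-cost regret when costs are positive. We therefore require the population cost to be within $\tau$ of a target $B$. Our main results concern the regular, correctly specified model described in the abstract and stated in Assumption 3.2. Write
$$\psi_n(\tau)=n^{-2/3}\,[\log(n^{1/3}\tau)]^{-1/3}.$$

We make three contributions. First, we show that no estimator meeting the tolerance has worst-case own-cost regret of smaller order than $\psi_n(\tau)$. The examples satisfy the distributional assumptions of Pellatt's Theorems 4.3 and 4.4. When the density of the benefit-cost ratio is not uniformly bounded, the same construction gives $n^{-1/2}$.

Second, we give a way of selecting the price under which a modified Gibbs posterior reproduces the *population* Gibbs posterior at the selected price. In our model this works up to an inverse temperature of order $1/\psi_n(\tau)$.

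Third, we show that this procedure attains $\psi_n(\tau)$ in our model, using the normal prior. The guarantee covers the stochastic Gibbs rule, the majority vote and a single linear rule drawn from the posterior. Here a large grid of prices reduces regret by a logarithmic factor, and we identify that factor up to constants.

Section 2 reviews related work, and Section 3 gives the setting. Section 4 contains the lower bound, the estimator and the matching upper bound. Section 5 concludes. Proofs are in the Appendix.

## 2 Related Literature

Treatment choice under a budget is studied by Bhattacharya and Dupas (2012), H. Sun et al. (2021) and L. Sun (2021). The last of these proves that uniform feasibility and uniform optimality at a fixed budget can be incompatible. The own-cost comparison used here comes from Pellatt (2022), whose upper bound requires neither correct specification nor a bounded density for the ratio.

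A bounded density implies the margin condition of Mammen and Tsybakov (1999) with exponent one. Under that condition and correct specification, Kitagawa and Tetenov (2018) show that $n^{-2/3}$ is the minimax rate without a budget; see also Massart and Nédélec (2006). Clémençon and Vayatis (2007) obtain the same upper rate under a quantity constraint, for a finite class of scores.

The closest use of a flexible budget that we know of is by Casacuberta and Hardt (2026). They shift the budget to move the treatment threshold away from dense clusters of effects. Our gain has a different origin, since the margin condition already holds at every price. We know of no earlier minimax analysis of own-cost regret with a data-chosen spending level.

The estimator borrows several devices. Logarithmic transforms of empirical losses appear in Catoni (2007) and Sakhi et al. (2024). A product over a Poisson sample is a standard unbiased estimator of an exponential (Beskos et al., 2006). Pseudo-marginal methods rest on the fact that unbiased weights preserve a target distribution (Andrieu and Roberts, 2009). Our averaging argument resembles the high-temperature analysis of the random energy model (Derrida, 1981), and Lemma A.2(b) plays the role of the bound of Kalai and Vempala (2006) for Boltzmann distributions on convex bodies. Freund et al. (2004) and Lever et al. (2010) compare empirical and population Gibbs weights, with errors that vanish for inverse temperatures well below $\sqrt n$.

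## 3 Setup and Assumptions

### 3.1 Statistical Setting and Own-Cost Regret

We observe $Z_i=(Y_i,C_i,D_i,X_i)$ for $i=1,\dots,n$. These are an outcome, a cost, a binary treatment and a covariate vector. The potential outcomes and costs are $(Y_0,Y_1,C_0,C_1)$.

**Assumption 3.1.** The observations are i.i.d. with law $P$. The potential outcomes and costs are independent of $D$ given $X$. The propensity score $e(x)$ is known and lies in $[\kappa,1-\kappa]$, where $0<\kappa<1/2$. Units are chosen so that $|Y|,|C|\le1/2$.

Let $\delta_y(x)=E[Y_1-Y_0\mid X=x]$ and $\delta_c(x)=E[C_1-C_0\mid X=x]$. Both lie in $[-1,1]$. They are the conditional means of the scores
$$\delta_{y,i}=\frac{Y_i\,(D_i-e(X_i))}{e(X_i)(1-e(X_i))},\qquad \delta_{c,i}=\frac{C_i\,(D_i-e(X_i))}{e(X_i)(1-e(X_i))}.$$
A rule $f:\mathcal X\to[0,1]$ has welfare $W(f)=E[\delta_yf]$ and cost $K(f)=E[\delta_cf]$. Their sample versions on $m$ observations are $W_m$ and $K_m$. The own-cost regret is
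$$R_{\rm own}(f)=\sup\{W(g):K(g)\le K(f)\}-W(f).$$

At price $u\ge0$, the rule $f_u^*=1\{\delta_y>u\delta_c\}$ maximizes $W-uK$. The regret at that price is
$$r_u(f)=(W-uK)(f_u^*)-(W-uK)(f)=E\big[|\delta_y-u\delta_c|\,|f-f_u^*|\big].$$
We write $s=\delta_y/\delta_c$ for the benefit-cost ratio and $k(u)=K(f_u^*)$.

### 3.2 Treatment Rules and the Model

For a family of binary rules $f_\theta$ and a distribution $\rho$ over $\theta$, the Gibbs rule is $f_{G,\rho}=\int f_\theta\,d\rho$. The majority vote is $f_{{\rm mv},\rho}=1\{f_{G,\rho}>1/2\}$. We abbreviate $r_u(f_\theta)$ to $r_u(\theta)$. Given a prior $\pi$, the population Gibbs posterior is
$$d\rho^*_{\lambda,u}=\frac{e^{-\lambda r_u(\theta)}}{\mathcal Z_u(\lambda)}\,d\pi,\qquad \mathcal Z_u(\lambda)=\int e^{-\lambda r_u(\theta)}d\pi .$$
Except in Section 4.2, the rules are linear: $f_\theta(x)=1\{\theta^\top\phi(x)>0\}$, where $\phi(x)=(1,x)\in\mathbb R^q$ and $q=d+1$.

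**Assumption 3.2.** The covariate space is $\mathcal X=[-1,1]^d$ with $d\ge2$. For a constant $A\ge6$:

(i) The density of $X$ relative to the uniform law lies in $[1/A,A]$, and $\delta_c\ge1/A$.

(ii) For every $u\ge0$ there is a unit vector $\theta_u$ with $f_u^*=f_{\theta_u}$ almost surely.

(iii) The ratio $s(X)$ has a density bounded by $A$.

(iv) The budget satisfies $1/A\le B\le k(0)-1/A$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 3.1 and 3.2. Part (ii) requires the level sets of the ratio to be halfspaces, and imposes no parametric form on $\delta_y$ or $\delta_c$. For $P\in\mathcal P$ the function $k$ is continuous, so the supremum in $R_{\rm own}$ is attained by a linear rule. Thus $R_{\rm own}$ is exactly the quantity bounded in Pellatt's Theorem 4.3(b).

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(A,d,\kappa)$. The constants $c,c_0,c_1,\dots$ are of the same kind. We write $\|f\|_1=E|f(X)|$.

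### 3.3 Initial Properties

**Lemma 3.1.** Suppose $|\delta_c|\ge1/A$ and $s(X)$ has a density bounded by $A$. For all prices $u,u'\ge0$ and rules $f,g,f',g'$:

(a) $R_{\rm own}(f)\le r_u(f)$, with equality if $K(f)=k(u)$.

(b) $\|f-f_u^*\|_1\le2A\sqrt{r_u(f)}$.

(c) $|u-u'|\,E\big[|f-g|\,|f'-g'|\big]\le A\,\big[r_u(f)+r_u(g)+r_{u'}(f')+r_{u'}(g')\big]$.

Part (c) says that the people on whom good rules disagree at one price are mostly different from those at another price. Sampling errors at separated prices are therefore nearly uncorrelated.

## 4 Minimax and PAC-Bayesian Analysis

### 4.1 Lower Bounds

An estimator may use auxiliary randomization and may return any measurable rule $\hat f:\mathcal X\to[0,1]$.

**Theorem 4.1.** Let $B\in[1/4,1/2]$ and $\epsilon\in(0,1)$. There are $c_\epsilon>0$ and $n_\epsilon$ such that the following hold for every $n\ge n_\epsilon$ and every estimator $\hat f$.

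(a) For each $\tau\in[2n^{-1/3},1/12]$, some $P\in\mathcal P$ satisfies
$$\Pr\big(|K(\hat f)-B|\le\tau\ \text{ and }\ R_{\rm own}(\hat f)\le c_\epsilon\psi_n(\tau)\big)\le\epsilon .$$

(b) For some $P$ satisfying Assumptions 3.1 and 3.2(i), (ii) and (iv),
$$\Pr\big(|K(\hat f)-B|\le1/12\ \text{ and }\ R_{\rm own}(\hat f)\le c_\epsilon n^{-1/2}\big)\le\epsilon .$$

In the examples, the covariate law and the cost function are fixed and may be revealed to the policy maker. The laws also satisfy the distributional assumptions of Pellatt's Theorems 4.3 and 4.4. In part (b) the bound on the density of the ratio grows with $n$.

The proof reduces treatment choice to estimating a Lipschitz function *at a point that the statistician picks after seeing the data*. It is then not enough for the function to be hard to estimate at each fixed point. We construct a prior whose posterior stays diffuse at all points at once.

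The examples for part (a) share a price $u$ with $k(u)=B$. Taking $\tau=2n^{-1/3}$ and using Lemma 3.1(a) and (b) shows that $r_u(\hat f)$ cannot be uniformly $o_p(n^{-2/3})$ at this prescribed price.

### 4.2 A Gibbs Posterior That Selects Its Price

In this subsection $\{f_\theta\}$ is any jointly measurable family of binary rules and $\pi$ is any prior. Fix prices $u_1,\dots,u_J\ge0$, binary reference rules $g_1,\dots,g_J$, and $\lambda,\mu>0$. Let $S$ and $S'$ be independent samples from $P$, each of Poisson size with mean $\mu$. Define
$$w_j(\theta;S)=\prod_{i\in S}\Big[1+\frac\lambda\mu\,(\delta_{y,i}-u_j\delta_{c,i})\big(f_\theta(X_i)-g_j(X_i)\big)\Big].$$
Replacing each factor $1+a$ by $e^a$ would give the usual Gibbs weights. The advantage of the product above is that its expectation is exactly proportional to $e^{-\lambda r_{u_j}(\theta)}$.

**Definition 4.1.** Draw an index $\hat\jmath$ with probability proportional to
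$$\frac{\int w_j(\theta;S)\,d\pi(\theta)}{\int w_j(\theta;S')\,d\pi(\theta)}.$$
The *price-selecting posterior* is $d\tilde\rho\propto w_{\hat\jmath}(\theta;S)\,d\pi$. We write $\tilde\theta$ for one draw from $\tilde\rho$.

The denominator prevents a few prices with large population partition functions from dominating the draw.

**Theorem 4.2.** Let Assumption 3.1 and the conditions of Lemma 3.1 hold. Suppose the prices are at least $\Delta$ apart and that, for every $j$,
$$|\delta_{y,i}-u_j\delta_{c,i}|\le M,\qquad r_{u_j}(g_j)\le\bar r,\qquad \mathcal Z_{u_j}(\lambda/2)\le H\,\mathcal Z_{u_j}(\lambda).$$
Suppose also that $\lambda M/\mu\le1/2$ and $\gamma:=AM^2\lambda/(\mu\Delta)\le1/2$. Put
$$\Omega=H\exp\Big(\frac{\lambda\bar r}2+\frac{256A^2M^4\lambda^3}{\mu^2}\Big),\qquad \eta=\frac{\Omega^{3/2}}{\sqrt J}+\big(e^{2\gamma\lambda\bar r}H^{4\gamma}-1\big)^{1/2}.$$

(a) The law of $(\hat\jmath,\tilde\theta)$, averaged over the samples, is within total variation distance $\eta$ of a law under which $\theta$ given $j$ has distribution $\rho^*_{\lambda,u_j}$.

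(b) Let $x>0$. With probability at least $1-2\eta-4He^{-x}$, each $f\in\{f_{G,\tilde\rho},\,f_{{\rm mv},\tilde\rho},\,f_{\tilde\theta}\}$ satisfies
$$R_{\rm own}(f)\le r_{u_{\hat\jmath}}(f)\le 4x/\lambda .$$

The regret bound has no separate term for estimation error. Sampling noise enters only through $\eta$.

For intuition, the second moment of the normalized weights at one price is bounded by roughly $\exp(c\lambda^3/\mu^2)$. This bound diverges once $\lambda$ exceeds $\mu^{2/3}$ in order. Averaging over $J$ nearly uncorrelated prices restores a law of large numbers, provided $\lambda^3/\mu^2$ is a small multiple of $\log J$.

### 4.3 Normal Prior

We return to linear rules and take $\pi=N(0,\sigma^2I_q)$ for any $\sigma>0$. Put
$$m=\lfloor n/4\rfloor,\qquad N=n^{1/3}\tau,\qquad J=\lceil\sqrt N\rceil,$$
and form four disjoint blocks of $m$ observations. On a given block, let $\hat g_u$ be a measurably chosen maximizer of $W_m-uK_m$ over linear rules. The estimator has three steps.

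1. On the first block, compute $\bar u=\inf\{u\in[0,A]:K_m(\hat g_u)\le B\}$, with $\bar u=A$ if the set is empty. Set $u_j=\bar u+j\tau/(4AJ)$ for $j=1,\dots,J$.
2. On the second block, compute $g_j=\hat g_{u_j}$.
3. Take $S$ and $S'$ from the last two blocks, with independent Poisson sizes of mean $\mu=m/2$, truncated at $m$. Apply Definition 4.1 with $\lambda=c_*/\psi_n(\tau)$.

Here $c_*>0$ is a sufficiently small constant that depends only on $(A,d,\kappa)$.

**Theorem 4.3.** For every $\epsilon\in(0,1)$ there is $N_\epsilon$, depending only on $(\epsilon,A,d,\kappa)$, with the following property. Let $P\in\mathcal P$ and $N_\epsilon n^{-1/3}\le\tau\le1/(2A)$. With probability at least $1-\epsilon$, each $f\in\{f_{G,\tilde\rho},\,f_{{\rm mv},\tilde\rho},\,f_{\tilde\theta}\}$ satisfies
$$|K(f)-B|\le\tau\qquad\text{and}\qquad R_{\rm own}(f)\lesssim\log(2/\epsilon)\,\psi_n(\tau).$$

Theorems 4.1(a) and 4.3 together determine the minimax rate.

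**Corollary 4.1.** Fix $B\in[1/4,1/2]$ and $\epsilon\in(0,1/2)$, and let $N_\epsilon$ be sufficiently large. For $N_\epsilon n^{-1/3}\le\tau\le1/(2A)$, the quantity
$$\inf\Big\{r:\ \text{some }\hat f\text{ has }\inf_{P\in\mathcal P}\Pr\big(|K(\hat f)-B|\le\tau,\ R_{\rm own}(\hat f)\le r\big)\ge1-\epsilon\Big\}$$
lies between two positive multiples of $\psi_n(\tau)$. The multiples depend only on $(\epsilon,A,d,\kappa)$.

At the smallest tolerances covered, the rate is $n^{-2/3}$. For a small fixed tolerance, or for $\tau=n^{-\beta}$ with $0<\beta<1/3$, it is $n^{-2/3}(\log n)^{-1/3}$. The full gain is thus available even when the budget error vanishes at a polynomial rate.

## 5 Conclusion

Comparing a rule with others of the same cost changes the minimax problem. In the regular, correctly specified model, freedom to choose the spending level is worth a factor of order $[\log(n^{1/3}\tau)]^{1/3}$ and no more. A Gibbs posterior with unbiased weights and a randomly selected price obtains this factor.

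The results have limits. The dimension is fixed, the tuning uses $A$, and the constants are not optimized, so we make no claim about gains at practical sample sizes. Theorem 4.2 permits cost savings, but the matching rates are proved only for positive costs. For tolerances of smaller order than $n^{-1/3}$, the lower bound $n^{-2/3}$ still holds, and we have not proved a matching upper bound.

## Appendix A: Proofs

### A.1 Preliminaries From Earlier Literature

If $S$ is a sample of Poisson size with mean $\mu$ and $a$ is bounded, conditioning on the size gives
$$E\prod_{i\in S}\big(1+a(Z_i)\big)=\exp\big(\mu Ea(Z)\big).\tag{1}$$

The next lemma combines the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) with the concentration inequality of Bousquet (2002). We write $P_m$ for the empirical measure.

**Lemma A.1.** Let $|\Gamma(Z)|\le M$ and let $g$ be a fixed binary rule. Consider a set of linear rules $f_\theta$ that all agree with $g$ outside one event of probability at most $v$. For $y\ge1$, with probability at least $1-e^{-y}$,
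$$\sup_\theta\big|(P_m-P)[\Gamma(f_\theta-g)]\big|\lesssim M\big(\sqrt{vy/m}+y/m\big).$$

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** (a) If $K(g)\le K(f)$, then
$$W(g)-W(f)\le(W-uK)(g)-(W-uK)(f)\le r_u(f).$$
When $K(f)=k(u)$, the choice $g=f_u^*$ gives equality.

(b) Put $v=\|f-f_u^*\|_1$. Since $P(|s-u|\le t)\le2At$,
$$E\big[|s-u|\,|f-f_u^*|\big]\ge\int_0^\infty(v-2At)_+\,dt=\frac{v^2}{4A}.$$
The left side is at most $Ar_u(f)$.

(c) Use $|u-u'|\le|s-u|+|s-u'|$. The triangle inequality through $f_u^*$ gives $E[|s-u|\,|f-g|]\le A[r_u(f)+r_u(g)]$. The same bound holds at $u'$ for $f'$ and $g'$. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proofs for Subsection 4.1

**Proof of Theorem 4.1.** We treat both parts with a slope parameter $b\in(0,1]$. All implicit constants in this proof are absolute.

*Step 1: a family of laws.* Let $G$ be a smooth function on $[-1,1]$ with $G(\pm1)=0$ and $|G'|\le1/2$. For each $x_2\in[-1,1]$, the map $t\mapsto t+G(t)x_2$ is an increasing bijection of $[-1,1]$. Define $t(x)$ by
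$$t(x)+G(t(x))\,x_2=x_1.\tag{2}$$
Let $X$ be uniform on $\mathcal X$, and set
$$\delta_c(x)=\frac{1+|x_2|}2,\qquad s(x)=\frac{2-b\,t(x)}8,\qquad \delta_y=\delta_c\,s\in\Big[\frac1{16},\frac38\Big].$$
Given $X$, let $\Upsilon\in\{-1,1\}$ have mean $\delta_y(X)$. Take $Y_1=-Y_0=\Upsilon/2$ and $C_1=-C_0=\delta_c(X)/2$, and let $D$ be an independent fair coin. An observation is equivalent to $(\Upsilon,D,X)$. Only the conditional law of $\Upsilon$ depends on $G$.

Given $X_2$, the density of $t(X)$ is $(1+G'(t)X_2)/2\le3/4$. Hence $s(X)$ has density at most $6/b$. For $t\in[-1,1]$, the optimal rule at price $(2-bt)/8$ is the linear rule
$$f^t(x)=1\{x_1<t+G(t)x_2\}.$$
At all other prices the optimal rule is constant. By the symmetry of $X_2$,
$$K(f^t)=\tfrac38(1+t),\qquad E[X_2f^t(X)]=G(t)/6.\tag{3}$$
Since $k(0)=3/4$, Assumptions 3.1 and 3.2(i), (ii) and (iv) hold. Part (iii) holds when $b=1$.

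The remaining distributional conditions of Pellatt's Theorems 4.3 and 4.4 also hold. The variables $\delta_y(X)$ and $\delta_c(X)$ have bounded densities, as does $\phi(X)/\|\phi(X)\|$ on the sphere. Every cost level has an optimal linear rule. The cost scores are positive, and both constant rules have positive probability under a normal prior.

*Step 2: reduction to estimating $G$ at a chosen point.* Define
$$\hat t=\tfrac83K(\hat f)-1,\qquad \hat G=6\,E[X_2\hat f(X)],$$
where the expectation is over a new $X$. Both are statistics, because $\delta_c$ and the law of $X$ do not depend on $G$.

By (3), $\hat f$ has the same cost as $f^{\hat t}$. Apply Lemma 3.1(a) and the calculation in the proof of Lemma 3.1(b), with density bound $6/b$ and $\delta_c\ge1/2$. Using (3) again,
$$R_{\rm own}(\hat f)\ge\frac b{48}\|\hat f-f^{\hat t}\|_1^2\ge\frac b{1728}\big(\hat G-G(\hat t)\big)^2.\tag{4}$$
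Let $t_0=\frac83B-1\in[-1/3,1/3]$. The budget requirement implies $|\hat t-t_0|\le3\tau$.

*Step 3: a prior for $G$.* Put $n_b=nb^2$ and $N=n_b^{1/3}\tau$. Suppose that $N\ge2$ and $\tau\le1/12$. For a large constant $h_\epsilon$, define
$$L=h_\epsilon\log N,\qquad \ell=(L/n_b)^{1/3},\qquad a=\ell/\sqrt L .$$
Then
$$n_b\ell a^2=1,\qquad a^2=n_b^{-2/3}L^{-1/3}.\tag{5}$$
We may assume $L\ge1$. Also $\ell\le1/6$ once $n_b$ exceeds a constant depending on $h_\epsilon$.

Fix a smooth $\Psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. For integers $|j|\le\lceil3\tau/\ell\rceil$, let $t_j=t_0+j\ell$ and $\Psi_j(t)=\Psi((t-t_j)/\ell)$. There are at most $8N$ such indices, and all the supports lie in $(-1,1)$.

Set $G=\sum_j\xi_j\Psi_j$. The $\xi_j$ are independent $N(0,a^2)$ variables conditioned on $|\xi_j|\le c_0\ell$, where $c_0=1/(4\|\Psi'\|_\infty)$. At most two of the bumps are nonzero at any point, so $|G'|\le1/2$ and $|G''|\lesssim1/\ell$. In what follows, probabilities also average over this prior.

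*Step 4: the posterior is diffuse in every coordinate.* Let $\varpi_j$ be the conditional density of $\xi_j$ given the sample and the other coordinates. We claim that
$$\Pr\big(\varpi_j(\xi_j)>c_1/a\big)\le3e^{-cL}.\tag{6}$$

The event $|\xi_j|>c_0\ell/2$ has probability at most $2e^{-c_0^2L/8}$. Fix $\xi$ outside this event. For large $h_\epsilon$ we have $a\le c_0\ell/2$, so $\xi_j\pm h$ lies in the support of the prior for all $h\in[0,a]$.

Let a dot denote differentiation in $\xi_j$. From (2),
$$(1+x_2G')\,\dot t=-x_2\Psi_j,\qquad (1+x_2G')\,\ddot t=-x_2G''\,\dot t^{\,2}-2x_2\Psi_j'\,\dot t .$$
Thus $|\dot\delta_y|\lesssim b$ and $|\ddot\delta_y|\lesssim b/\ell$. Changing $\xi_j$ affects $\delta_y$ only on $E_j=\{x:|t(x)-t_j|<\ell\}$. This set does not depend on $\xi_j$, and it has probability at most $2\ell$.

Write $l_i(\xi_j)=\log(1+\Upsilon_i\delta_y(X_i))$, holding the other coordinates fixed, and define
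$$U_i=\frac1a\int_0^a\big[l_i(\xi_j+h)+l_i(\xi_j-h)-2l_i(\xi_j)\big]\,dh .$$
Given $\xi$, the $U_i$ are independent. The expectation of the bracket is minus the sum of two Kullback–Leibler divergences, each $\lesssim\ell b^2h^2$. The derivative bounds give $|U_i|\lesssim(ba^2/\ell)\,1\{X_i\in E_j\}$. By (5),
$$\sum_iEU_i\gtrsim-1,\qquad |U_i|\lesssim\frac1L,\qquad \sum_i\operatorname{Var}U_i\lesssim n\ell\,\frac{b^2a^4}{\ell^2}=\frac1L .$$
By Bernstein's inequality, $\sum_iU_i\ge\sum_iEU_i-1$ except with probability $e^{-cL}$.

The second difference of the log prior density is $-h^2/a^2\ge-1$. The arithmetic-geometric mean inequality and Jensen's inequality now give
$$1\ge\int_0^a\big[\varpi_j(\xi_j+h)+\varpi_j(\xi_j-h)\big]dh\ge2a\,\varpi_j(\xi_j)\exp\Big(\tfrac12\sum_iU_i-\tfrac12\Big).$$
This proves (6).

*Step 5: conclusion.* Let $j^*$ index the grid point nearest to $\hat t$. If the budget requirement holds, then $\Psi_{j^*}(\hat t)=1$.

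Fix $j$ and $\omega>0$. Condition on the sample, the estimator's randomization and all coordinates except $\xi_j$. These determine $\hat t$, $\hat G$, $j^*$ and whether the budget requirement holds. If it holds and $j^*=j$, the event $|\hat G-G(\hat t)|\le\omega a$ confines $\xi_j$ to a fixed interval of length $2\omega a$. The conditional probability that $\xi_j$ lies in this interval and that $\varpi_j(\xi_j)\le c_1/a$ is at most $2c_1\omega$.

Sum over the disjoint events $\{j^*=j\}$, and apply a union bound to (6). By (4),
$$\Pr\Big(|K(\hat f)-B|\le\tau,\ R_{\rm own}(\hat f)\le\frac{b\,\omega^2a^2}{1728}\Big)\le2c_1\omega+24N^{1-ch_\epsilon}.$$
Since $N\ge2$, we can choose $\omega$ and $h_\epsilon$, depending only on $\epsilon$, so that the right side is at most $\epsilon$. The bound holds on average over $\xi$, and hence for some $\xi$.

For part (a), take $b=1$ and use (5). For part (b), take $\tau=1/12$ and $b=\sqrt{n_1/n}$, where $n_1$ is a sufficiently large constant depending on $\epsilon$. Then $a$ does not depend on $n$. ∎

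#### A.3.2 Proofs for Subsection 4.2

**Proof of Theorem 4.2.** Write $r_j=r_{u_j}$ and $\rho_j^*=\rho^*_{\lambda,u_j}$. Let $1+a_{j,\theta}(Z_i)$ denote the $i$th factor of $w_j$, so that $|a_{j,\theta}|\le1/2$. By (1),
$$Ew_j(\theta;S)=\exp\{\lambda r_j(g_j)-\lambda r_j(\theta)\}.$$
Put $\bar w_j(\theta)=w_j(\theta;S)/Ew_j(\theta;S)$. Then
$$V_j:=\frac{\int w_j(\theta;S)\,d\pi}{E\int w_j(\theta;S)\,d\pi}=\int\bar w_j\,d\rho_j^* .$$
Define $V_j'$ in the same way from $S'$, and set
$$p_j=\frac{1/V_j'}{\sum_k1/V_k'},\qquad T=\sum_jp_jV_j .$$
Index $j$ is selected with probability $p_jV_j/T$. We first show that $E|T-1|\le\eta$.

*Moments at one price.* For $|a|\le1/2$ we have $(1+a)^{-2}-1+2a\le8a^2$. By (1), both $E\bar w_j(\theta)^2$ and $E\bar w_j(\theta)^{-2}$ are therefore at most $\exp(8\mu Ea_{j,\theta}^2)$. With $\beta=16AM^2\lambda^2/\mu$, Lemma 3.1(b) gives
$$8\mu Ea_{j,\theta}^2\le\beta\big(\sqrt{r_j(\theta)}+\sqrt{\bar r}\big)\le\frac\lambda2\big(r_j(\theta)+\bar r\big)+\frac{\beta^2}\lambda .$$
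By hypothesis, $\int e^{\lambda r_j/2}d\rho_j^*\le H$. Jensen's inequality then yields
$$EV_j^2\le\Omega,\qquad EV_j^{-2}\le\Omega.\tag{7}$$

*Moments across prices.* For $j\ne k$, (1) and Lemma 3.1(c) give
$$E[\bar w_j(\theta)\bar w_k(\theta')]=\exp\big(\mu E[a_{j,\theta}a_{k,\theta'}]\big)\le\exp\big\{\gamma\lambda\,[r_j(\theta)+r_k(\theta')+2\bar r]\big\}.$$
Because $2\gamma\le1$, Jensen's inequality gives $\int e^{\gamma\lambda r_j}d\rho_j^*\le H^{2\gamma}$. Hence $EV_jV_k\le1+\zeta$, where $\zeta=e^{2\gamma\lambda\bar r}H^{4\gamma}-1\ge0$. Since $S$ and $S'$ are independent,
$$E[(T-1)^2\mid S']\le\Omega\sum_jp_j^2+\zeta.\tag{8}$$

*Spread of the weights.* We have $\sum_k1/V_k'\ge J^2/\sum_kV_k'$. By the Cauchy–Schwarz inequality and (7),
$$E\Big(\sum_jp_j^2\Big)^{1/2}\le J^{-2}\,E\Big[\sum_kV_k'\,\Big(\sum_j(V_j')^{-2}\Big)^{1/2}\Big]\le\frac{\Omega}{\sqrt J}.$$
Together with (8), this gives $E|T-1|\le\eta$.

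(a) Consider the measure on pairs $(j,\theta)$ whose restriction to index $j$ is $\rho_j^*$. Given the samples, $(\hat\jmath,\tilde\theta)$ has density $p_j\bar w_j(\theta)/T$ relative to this measure. Its $L^1$ distance from $p_j\bar w_j(\theta)$ is $|T-1|$. The expectation of $p_j\bar w_j(\theta)$ is $Ep_j$, which does not depend on $\theta$. Taking expectations proves the claim.

(b) We have
$$E\big[Te^{\lambda r_{\hat\jmath}(\tilde\theta)/2}\big]=\sum_jEp_j\int e^{\lambda r_j/2}d\rho_j^*\le H .$$
Since $r_j$ is affine in the rule, Jensen's inequality gives the same bound with $f_{G,\tilde\rho}$ in place of $f_{\tilde\theta}$. Also $\Pr(T<1/2)\le2\eta$. By Markov's inequality, both rules have $r_{\hat\jmath}\le2x/\lambda$ outside an event of probability at most $2\eta+4He^{-x}$.

For the majority vote, use the standard pointwise bound $|f_{{\rm mv},\tilde\rho}-f_u^*|\le2|f_{G,\tilde\rho}-f_u^*|$, as in Pellatt's Theorem 4.4. Lemma 3.1(a) completes the proof. ∎

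#### A.3.3 Proofs for Subsection 4.3

For $P\in\mathcal P$, the function $k$ is nonincreasing and $A$-Lipschitz, and it vanishes for $u\ge A$. Let $\mathcal U=\{u\ge0:|k(u)-B|\le1/(2A)\}$.

**Lemma A.2.** Let $P\in\mathcal P$ and $u\in\mathcal U$, and let $\pi$ be the normal prior of Section 4.3.

(a) For unit vectors $\theta$, we have $\|\theta-\theta_u\|^2\lesssim r_u(\theta)\lesssim\|\theta-\theta_u\|$.

(b) There is $H\lesssim1$ such that $\mathcal Z_u(\lambda/2)\le H\mathcal Z_u(\lambda)$ for every $\lambda>0$.

(c) For $1\le x\le m$, we have $r_u(\hat g_u)\le c_5(x/m)^{2/3}$ with probability at least $1-2e^{-x}$.

**Proof.** Let $\mathcal C=\{t\phi(x):t>0,\ x\in\mathcal X\}$, a convex cone in $\mathbb R^q$. Let $\mathcal C_t$ be its part with first coordinate at most $t$. If a set $E$ is invariant under positive scaling, then
$$P(\phi(X)\in E)\asymp\operatorname{vol}(E\cap\mathcal C_1),\qquad \operatorname{vol}(E\cap\mathcal C_t)=t^q\operatorname{vol}(E\cap\mathcal C_1).\tag{9}$$

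By Assumption 3.2(iv), both $P(s>u)$ and $P(0<s\le u)$ are at least $1/(2A)$. Put $y_0=1/(4A^2)$. Then $u>y_0$, and both $P(s>u+y_0)$ and $P(s<u-y_0)$ are at least $1/(4A)$.

It follows that the convex sets $\mathcal C_1\cap\{\theta_{u+y_0}^\top z>0\}$ and $\mathcal C_1\cap\{\theta_{u-y_0}^\top z<0\}$ have volume $\gtrsim1$. Their diameters are bounded, so they contain balls of some radius $c_2$, with centers $z_+$ and $z_-$. The sets $\{s>u'\}$ are nested, and therefore
$$\theta_{u+y}^\top z_+\ge c_2,\qquad \theta_{u-y}^\top z_-\le-c_2\qquad(0\le y\le y_0).\tag{10}$$

(a) If $f_\theta(x)\ne f_{\theta_u}(x)$, then $|\theta_u^\top\phi(x)|\le\sqrt q\,\|\theta-\theta_u\|$. By (9),
$$P\big(|\theta_u^\top\phi(X)|\le t\big)\lesssim t.\tag{11}$$
This gives the upper bound.

For the lower bound, choose $z_\circ$ on the segment $[z_-,z_+]$ with $\theta_u^\top z_\circ=0$. By convexity, the ball of radius $c_2$ around $z_\circ$ lies in $\mathcal C_1$. The two rules disagree on the wedges $\{\theta_u^\top z>0>\theta^\top z\}$ and $\{\theta_u^\top z<0<\theta^\top z\}$. Translation by $z_\circ$ maps one of these wedges into itself. That wedge therefore fills at least the fraction $\angle(\theta,\theta_u)/(2\pi)$ of the ball. Hence $\|f_\theta-f_u^*\|_1\gtrsim\|\theta-\theta_u\|$, and Lemma 3.1(b) applies.

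(b) Let $h\perp\theta_u$ with $\|h\|\le c_3:=c_2/(2\sqrt q)$. We first show that
$$r_u(\theta_u+\beta h)\lesssim\beta\,r_u(\theta_u+h)\qquad(0<\beta\le1/6).\tag{12}$$
Define
$$E_y^+(\theta)=\{z:\theta_{u+y}^\top z>0,\ \theta_u^\top z>0,\ \theta^\top z<0\}.$$
Define $E_y^-(\theta)$ by replacing $u+y$ with $u-y$ and reversing all three inequalities. Since $\delta_c|s-u|\asymp\min(|s-u|,y_0)$, integrating over levels gives
$$r_u(\theta)\asymp\int_0^{y_0}\big[\operatorname{vol}(E_y^+(\theta)\cap\mathcal C_1)+\operatorname{vol}(E_y^-(\theta)\cap\mathcal C_1)\big]\,dy.\tag{13}$$

Consider a line $z=v+tz_+$ with $v\perp\theta_u$. For $\theta=\theta_u+\beta h$, the last two conditions defining $E_y^+(\theta)$ read
$$0<t<t_\beta:=\frac{-\beta\,h^\top v}{(\theta_u+\beta h)^\top z_+}.$$
For every $\beta\in[0,1]$, the denominator lies between $\frac12\theta_u^\top z_+$ and $\frac32\theta_u^\top z_+$.

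Suppose the line meets $E_y^+(\theta_u+\beta h)\cap\mathcal C_1$, with $\beta\le1/6$. The intersection has length at most $t_\beta\le3\beta t_1\le t_1/2$ in the parameter $t$. Increasing $t$ preserves membership in $\mathcal C$, and by (10) it preserves $\theta_{u+y}^\top z>0$. The whole segment $t_1/2<t<t_1$ therefore lies in $E_y^+(\theta_u+h)\cap\mathcal C$. Moreover $\|v\|\lesssim1$ and $t_1\lesssim1$, so this segment lies in $\mathcal C_{\bar t}$ for a constant $\bar t$. Fubini's theorem and (9) give
$$\operatorname{vol}\big(E_y^+(\theta_u+\beta h)\cap\mathcal C_1\big)\le6\beta\,\bar t^{\,q}\operatorname{vol}\big(E_y^+(\theta_u+h)\cap\mathcal C_1\big).$$
The same argument with $z_-$ applies to $E_y^-$. By (13), this proves (12).

Choose a constant $\beta_0\le1/6$ such that $r_u(\theta_u+\beta_0h)\le r_u(\theta_u+h)/2$ for all such $h$. The rule $f_\theta$ depends only on the direction of $\theta$, which is uniform under $\pi$. In the chart $\{\theta_u+h:h\perp\theta_u,\ \|h\|\le c_3\}$, this direction has density $\asymp1$. The contribution of the chart to $\mathcal Z_u(\lambda/2)$ is thus at most a constant times
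$$\int_{\|h\|\le c_3}e^{-\lambda r_u(\theta_u+\beta_0h)}\,dh\lesssim\beta_0^{-d}\,\mathcal Z_u(\lambda).$$
Outside the chart, part (a) gives $r_u\ge c_4$. The remaining contribution is at most
$$e^{-\lambda c_4/2}\le\frac{\mathcal Z_u(\lambda)}{\pi(r_u\le c_4/2)}\lesssim\mathcal Z_u(\lambda),$$
where the last step uses the upper bound in (a).

(c) This is the standard peeling argument. Let $\Gamma(Z_i)=\delta_{y,i}-u\delta_{c,i}$. The definition of $\hat g_u$ gives
$$r_u(\hat g_u)\le(P_m-P)[\Gamma(\hat g_u-f_u^*)].$$
By (a) and (11), all linear rules with $r_u\le r$ agree with $f_u^*$ outside one event of probability $\lesssim\sqrt r$.

Put $r_0=c_5(x/m)^{2/3}$. For each integer $l\ge0$, apply Lemma A.1 to the rules with $r_u\le4^{l+1}r_0$, taking $y=x+l$. The supremum is at most a constant times
$$(4^{l+1}r_0)^{1/4}\sqrt{(x+l)/m}+(x+l)/m .$$
If $c_5$ is large enough, this bound is below $4^lr_0$ for every $l$. Outside an event of probability at most $\sum_le^{-x-l}\le2e^{-x}$, the regret $r_u(\hat g_u)$ then lies in none of the intervals $(4^lr_0,4^{l+1}r_0]$. ∎

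**Proof of Theorem 4.3.** Put $L=\log N$, and note that $n\ge N^3$. We enlarge $N_\epsilon$ as needed.

*Step 1: the grid.* Choose $u_-<u_+$ in $\mathcal U$ with $k(u_-)=B+\tau/4$ and $k(u_+)=B-\tau/4$. Apply Lemmas A.2(c) and 3.1(b) at these two prices, and Lemma A.1 to the cost scores with $g=0$ and $v=1$. With probability at least $1-\epsilon/4$, both differences $|K_m(\hat g_{u_\pm})-k(u_\pm)|$ are at most a constant, depending on $\epsilon$, times $n^{-1/3}$. This is less than $\tau/4$ when $N\ge N_\epsilon$.

The map $u\mapsto K_m(\hat g_u)$ is nonincreasing, as follows by adding the optimality inequalities at two prices. Hence $\bar u\in[u_-,u_+]$ on this event. Since $k$ is $A$-Lipschitz,
$$|k(u_j)-B|\le\tau/2\qquad\text{for all }j.\tag{14}$$
In particular, every $u_j$ belongs to $\mathcal U$.

*Step 2: the reference rules.* Condition on a first block for which (14) holds. Apply Lemma A.2(c) with $x=L$. Except with probability at most $2J/N$, we have $r_{u_j}(g_j)\le\bar r:=c_5(L/m)^{2/3}$ for every $j$.

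*Step 3: selection.* Condition also on such a second block. By Chebyshev's inequality, truncation changes one of the Poisson sizes with probability at most $4/m$. Up to this error we may apply Theorem 4.2, with $M=(1+A)/(2\kappa)$, $\Delta=\tau/(4AJ)$ and $H$ from Lemma A.2(b).

Since $\lambda=c_*n^{2/3}L^{1/3}$, we have $\lambda\bar r\lesssim c_*L$ and $\lambda^3/\mu^2\lesssim c_*^3L$. Choose $c_*$ so that $\Omega\le HN^{1/12}$. Then
$$\frac{\Omega^{3/2}}{\sqrt J}\lesssim N^{-1/8},\qquad \frac{\lambda M}\mu\lesssim\frac{L^{1/3}}N,\qquad \gamma\lesssim\frac{L^{1/3}}{\sqrt N},\qquad \gamma\lambda\bar r\lesssim\frac{L^{4/3}}{\sqrt N}.$$
For $N\ge N_\epsilon$, the conditions of Theorem 4.2 therefore hold and $2\eta+2J/N+4/m\le\epsilon/2$.

Take $x=\log(16H/\epsilon)$. With overall probability at least $1-\epsilon$, each of the three rules satisfies
$$R_{\rm own}(f)\le r_{u_{\hat\jmath}}(f)\le4x/\lambda\lesssim\log(2/\epsilon)\,\psi_n(\tau).$$
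On the same event, Lemma 3.1(b) gives $|K(f)-k(u_{\hat\jmath})|\le4A\sqrt{x/\lambda}$. This is at most $\tau/2$ for $N\ge N_\epsilon$. Together with (14), it proves the cost bound. ∎

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37:697–725.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68:333–382.

Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics*, 167:168–196.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

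Casacuberta, S. and Hardt, M. (2026). Good allocations from bad estimates. arXiv:2601.05597.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics.

Clémençon, S. and Vayatis, N. (2007). Ranking the best instances. *Journal of Machine Learning Research*, 8:2671–2699.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

Freund, Y., Mansour, Y., and Schapire, R. E. (2004). Generalization bounds for averaged classifiers. *Annals of Statistics*, 32:1698–1722.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31:253–266.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86:591–616.

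Lever, G., Laviolette, F., and Shawe-Taylor, J. (2010). Distribution-dependent PAC-Bayes priors. In *Algorithmic Learning Theory*.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Annals of Statistics*, 27:1808–1829.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366.

Pellatt, D. F. (2022). PAC-Bayesian treatment allocation under budget constraints. arXiv:2212.09007.

Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In *Advances in Neural Information Processing Systems*.

Sun, H., et al. (2021). Treatment allocation under uncertain costs. arXiv:2103.11066.

Sun, L. (2021). Empirical welfare maximization with constraints. arXiv:2103.15298.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
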